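# Four Isolated Rates and a Continuum: The Spectrum of Variance Reduction in Long-Term Rehearsal Learning on Finite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the long-term *avoiding undesired future* (AUF) problem, a decision maker alters a system for $L$ rounds so that the average of several outcomes ends in a desired region. For linear systems with unrestricted alterations, far-sighted decisions are known to reduce the variance of this average from order $1/L$ to order $1/L^2$. We determine which rates are possible without linearity. We assume finitely many states and alterations, mutually reachable states, outcomes with exponential tails, and a polyhedral region. Suppose that the optimal mean squared distance to the region, floored at $L^{-2}$, is $L^{-\beta+o(1)}$. We prove that the possible values of $\beta$ are exactly
$$\{0,\ 1,\ 3/2,\ 7/4\}\ \cup\ [15/8,\ 2].$$
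The isolated rates are determined by an integer, the *depth* of the system, which is computed by linear programming. The continuum comes from policies that let an error diffuse in the hope that it cancels itself. We also find the exact set of exponents for every moment $q\ge1$; for some $q$ it contains a detached interval. Finally, the depth determines the critical tolerance exponent for avoiding the undesired future with superpolynomially small failure probability. A policy that is not told the system's distributions attains this exponent up to any $\epsilon>0$.

## 1 Introduction

When a learned model predicts an undesired outcome, one would like to know which actions would prevent it. This is the AUF problem [2], and *rehearsal learning* addresses it by exploiting influence relations among variables [3]. Du, Qin, Wang and Zhou [1] introduced its long-term form, in which the target is an average over many rounds. For a linear system with a scalar outcome and unrestricted alterations, their greedy method has variance of order $1/L$, and their far-sighted method has variance of order $1/L^2$.

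That reduction relies on being able to correct an error without creating a new one. Consider instead a treatment plan with two indicators. After $L$ rounds the total of the first is off by about $\sqrt L$. A drug corrects it, one unit per dose, but has a random side effect on the second. The correction then leaves an error of about $L^{1/4}$, so the average has mean squared error $L^{-3/2}$. A second drug that corrects the side effect, and has its own side effect on a third indicator, gives $L^{-7/4}$.

It is natural to expect that the optimal rates continue as $L^{-15/8},L^{-31/16},\dots$. We show that this pattern is forced down to $L^{-7/4}$ and then breaks. When corrections are cheap enough, it pays to gamble: the decision maker adds noise on purpose, and corrects only in the rare event that the noise fails to cancel the error. The odds depend continuously on the geometry of the alterations, and so does the optimal exponent.

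Our contributions, all for finite communicating systems with exponential tails and polyhedral regions (Ass. 2.1), are the following.

1. We define the depth $k$ of a system and prove that it governs the optimal mean squared error as in Tab. 1. The lower bounds hold for all randomized, history-dependent policies.
2. We determine the exact set of exponents for every moment $q\ge1$. Each exponent occurs in a one-state system with bounded outcomes and a point target.
3. We show that, at finite depth $k\geq 0$, the critical tolerance for AUF with superpolynomially small failure probability is $L^{-1+2^{-k-1}}$, up to factors $L^{\pm\epsilon}$.
4. We give a policy that attains this tolerance and the four isolated rates, up to a factor $L^\epsilon$, without knowing the system's distributions.

**Table 1:** Optimal mean squared distance of the average to the region. The symbol $\tilde\Theta$ hides powers of $\log L$.

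| Depth $k$ | $-1$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|---|
| Rate | $\Theta(1)$ | $\Theta(L^{-1})$ | $\Theta(L^{-3/2})$ | $\tilde\Theta(L^{-7/4})$ | $O(L^{-15/8})$; every exponent in $[15/8,2]$ occurs |

## 2 Preliminaries

A first-order structural rehearsal model [1] assigns, to each observed state and alteration, a joint law for the outcome and the next state. We work directly with these laws, so the structural equations may be nonlinear and an alteration may change the noise.

Let $\mathcal X$ be the set of states and $\mathcal A$ the set of alterations. Each $a\in\mathcal A$ is available in one state $x(a)$, and each state has at least one alteration. Leaving the system alone may be one of them. Executing $a$ in round $t$ produces an observed pair $(Y_t,X_{t+1})\in\mathbb R^d\times\mathcal X$, whose conditional law given the past is $P_a$.

**Assumption 2.1.**

1. **(Finite system)** The sets $\mathcal X$ and $\mathcal A$ are finite.
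2. **(Communication)** From every state, every other state can be reached with positive probability under some policy.
3. **(Exponential tails)** For some $c>0$, $\mathbb E_{P_a}e^{c|Y|}<\infty$ for all $a$.
4. **(Polyhedral region)** The desired region $\mathcal S$ is a nonempty polyhedron, possibly a point.

The tail condition covers bounded and log-concave outcomes. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Constants may depend on the system, on moment orders and on $\epsilon$, but not on $L$ or the policy. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-r})$ for every $r$. Throughout, $L$ is sufficiently large.

## 3 The proposed approach

Sec. 3.1 formulates the problem, Sec. 3.2 defines the depth, Sec. 3.3 gives two policies, and Sec. 3.4 states the guarantees. Proofs are in Appx. C.

### 3.1 Formulation

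Let $\Sigma=\sum_{t=1}^LY_t$ and $\bar Y=\Sigma/L$. For a fixed initial state and $q\ge1$, define
$$D=L\operatorname{dist}(\bar Y,\mathcal S),\qquad e_q(L)=\inf_\pi\|D\|_q .\tag{1}$$
The infimum is over all policies, which may depend on $L$. The optimal mean squared error is $e_2(L)^2/L^2$. For a point target and an unbiased policy, the mean squared error is the variance studied in [1].

We put $\mathcal S$ in a normal form. If it is a point, subtract that point from $Y$. Otherwise write $\mathcal S=\{y:Gy\le g\}$, replace $Y$ by $GY-g$, and replace $\mathcal S$ by the nonpositive orthant. Hoffman's bound [18] says that $\operatorname{dist}(y,\mathcal S)$ and $|(Gy-g)^+|$ agree up to constant factors. We may therefore assume that
$$\mathcal S=-\operatorname{cone}(\mathcal E)$$
for a finite, possibly empty, set $\mathcal E$ of vectors, called *slacks*. Then $D=\min_{s\in\operatorname{cone}(\mathcal E)}|\Sigma+s|$.

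### 3.2 The depth of a system

A *move* is an alteration or a slack. Its *extended outcome* in $\mathbb R^d\times\mathbb R^{\mathcal X}$ is
$$\tilde Y_a=(Y,\ \delta_{X'}-\delta_{x(a)})\ \text{ with }(Y,X')\sim P_a\quad(a\in\mathcal A),\qquad \tilde Y_a=(a,0)\quad(a\in\mathcal E).$$
Here $\delta_x$ is a coordinate vector. We call the second component the *state part*; it telescopes along a trajectory. Let $m_a=\mathbb E\tilde Y_a$.

**Definition 3.1 (Depth).** Let $\mathcal B_0$ be the set of all moves. Given $\mathcal B_j$, define:

- $\mathcal C_j$, the moves with a positive coefficient in some relation $\sum_{a\in\mathcal B_j}n_am_a=0$ with all $n_a\ge0$;
- $W_j=\operatorname{span}\{m_a:a\in\mathcal C_j\}$;
- $\mathcal B_{j+1}=\{a\in\mathcal C_j:\tilde Y_a\in W_j\text{ almost surely}\}$.

The *depth* is $k=\sup\{j:\mathcal C_j\cap\mathcal A\neq\emptyset\}$. It is $-1$ if there is no such $j$, and it may be infinite.

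Thus $\mathcal C_j$ consists of the moves whose mean effect can be balanced, and $\mathcal B_{j+1}$ keeps those whose noise can also be corrected. The condition $\tilde Y_a\in W_j$ says that the range of $\mathbb E\tilde Y_a\tilde Y_a^{\mathsf T}$ lies in $W_j$. The sets stabilize within $|\mathcal B_0|$ steps. Hence, given rational slacks and rational first and second moments, $k$ is computed in polynomial time by linear programs and rank tests.

### 3.3 Rehearsal learning methods based on the depth

A *routine* $\rho$ is a set of states, with one alteration chosen for each, that is closed and irreducible under these choices. Let $g_\rho$ be its stationary mean outcome. To *run* $\rho$ for $t$ rounds, choose available alterations uniformly at random until its state set is reached, and then follow it. Both parts count towards the $t$ rounds.

Let $\mathcal R_j$ be the set of routines that use only alterations in $\mathcal C_j$. Put $\mathcal E_j=\mathcal E\cap\mathcal C_j$ and $V_j=\{y:(y,0)\in W_j\}$. All three decrease with $j$.

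**Proposition 3.2.** *Under Ass. 2.1 there is $c_0>0$ such that the following hold for all integers $0\le j\le k$.*

*(a) The set $\operatorname{conv}\{g_\rho:\rho\in\mathcal R_j\}+\operatorname{cone}(\mathcal E_j)$ lies in $V_j$ and contains $\{y\in V_j:|y|\le c_0\}$.*

*(b) Let $Z$ be the sum of the outcomes when $\rho\in\mathcal R_j$ is run for $t$ rounds from any state. For every $r\ge1$, $\|Z-tg_\rho\|_r\le C_r\sqrt t$. If $j\ge1$, then also $\|\operatorname{dist}(Z,V_{j-1})\|_r\le C_r$.*

So the noise made at level $j$ can be corrected at level $j-1$. Both policies use the following step, denoted $\mathrm{Segment}(j,v,n)$. Solve the quadratic program
$$\min\Big\{\Big|\sum_{\rho\in\mathcal R_j}t_\rho g_\rho+s-v\Big|^2:\ t_\rho\ge0,\ \sum_\rho t_\rho=n,\ s\in\operatorname{cone}(\mathcal E_j)\Big\}.\tag{2}$$
Round each $t_\rho$ up or down, preserving their sum, run the routines for these lengths, and record $s$. The *error* of a procedure with aim $v$ is the sum of its outcomes and recorded slacks, minus $v$.

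**Algorithm 1: $\mathrm{Cascade}(j,v,n)$, for a known system.**

1. If $j=0$ or $n<8$, execute $\mathrm{Segment}(j,v,n)$ and return.
2. Put $m=\lfloor n^{2/3}\rfloor$. Execute $\mathrm{Segment}(j,v,n-m)$, with error $e$.
3. Put $n'=\lceil2(|e|+\sqrt n)/c_0\rceil$. If $n'>m$, abort.
4. Execute $\mathrm{Segment}(j,0,m-n')$, with error $e'$. If $|e'|>\sqrt n$, abort.
5. Execute $\mathrm{Cascade}(j-1,-\Pi(e+e'),n')$, where $\Pi$ is the orthogonal projection onto $V_{j-1}$.

To abort is to act arbitrarily in the remaining rounds.

**Algorithm 2: Cascade for an unknown system, with parameter $0<\epsilon\le1$.**

1. Put $\lambda=\lceil L^{\epsilon/20}\rceil$. Act uniformly at random for $\lambda$ rounds. Estimate the sets $\mathcal C_j$, the routines and $k$ as in Appx. C.4. Abort if the estimates are inconsistent or give $k=-1$.
2. Put $J=\min\{k,\lceil\log_2(1/\epsilon)\rceil\}$. Let $n_j=\lceil\lambda^6L^{2^{j-J}}\rceil$ for $0\le j<J$, and $n_J=L-\lambda-\sum_{j<J}n_j$.
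3. For $j=J,\dots,0$, spend $n_j$ rounds as follows.
   - Run each $\rho\in\mathcal R_j$ for $\lfloor n_j/\lambda\rfloor$ rounds, obtaining its empirical mean $\hat g_\rho$.
   - Let $x$ be the total of all outcomes and recorded slacks so far. Spend the rest of the $n_j$ rounds on a level-$j$ segment with aim $-x$, using $\hat g_\rho$ in (2).

### 3.4 Theoretical analysis

For $q\ge1$, let $h$ be the integer with $2^{h-1}\le q<2^h$.

**Theorem 3.3 (Rates by depth).** *Under Ass. 2.1, a system of depth $k$ satisfies the following.*

*(a) $e_q(L)=O(L^{2^{-j-1}})$ for every integer $-1\le j\le k$.*

*(b) If $k\le h$, then $e_q(L)\ge cL^{2^{-k-1}}/(\log L)^C$. If $k\le1$, the logarithm can be omitted.*

*(c) If $k=h+1$, then $1+e_q(L)\ge L^{2^{-h-1}-1/(4q)-o(1)}$.*

The next theorem, our main result, shows that these bounds are the only restrictions on the set of exponents. Define
$$\Lambda_q=\big\{1,\tfrac12,\dots,2^{-h-1}\big\}\ \cup\ \Big[2^{-h-1}-\tfrac1{4q},\ 2^{-h-2}\Big]\ \cup\ \big[0,\ 2^{-h-3}\big].$$

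**Theorem 3.4 (The spectrum).** *Fix $q\ge1$. For every system satisfying Ass. 2.1, all limit points of*
$$\frac{\log(1+e_q(L))}{\log L}$$
*lie in $\Lambda_q$. Conversely, each element of $\Lambda_q$ is the limit for some one-state system with finitely many alterations, bounded vector outcomes and a point target.*

For $q=2$ the set is $\{1,\frac12,\frac14,\frac18\}\cup[0,\frac1{16}]$. An exponent $\alpha$ here corresponds to $\beta=2-2\alpha$ for the mean squared error, which gives the set in the abstract. For $q=3$ the two intervals are $[\frac1{24},\frac1{16}]$ and $[0,\frac1{32}]$, with a gap between them.

**Theorem 3.5 (Unknown systems).** *Fix $0<\epsilon\le1$. Alg. 2 does not use the laws $P_a$. On every fixed system satisfying Ass. 2.1, and for every $q\ge1$, it achieves $\|D\|_q=O(L^{2^{-k-1}+\epsilon})$, where $2^{-\infty}=0$.*

In terms of the AUF probability, we obtain a threshold at every finite depth.

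**Corollary 3.6 (Critical tolerance).** *Under Ass. 2.1, let $0\le k<\infty$, $\epsilon>0$ and $r_L=L^{-1+2^{-k-1}}$. A policy that does not know the laws $P_a$ achieves $\operatorname{dist}(\bar Y,\mathcal S)\le L^\epsilon r_L$ w.o.p. On the other hand, every policy has*
$$\mathbb P\big(\operatorname{dist}(\bar Y,\mathcal S)>L^{-\epsilon}r_L\big)\ge cL^{-2^{k+1}}.$$

## 4 Related work

**Rehearsal learning.** The long-term objective, and the idea of re-solving a quadratic program to cancel accumulated error, come from [1]. Recent methods remove parametric assumptions [4] or the need to learn a full graph [5]. They concern a single decision and do not give rates in the horizon.

**Approachability and resource allocation.** Blackwell's theorem gives distance $O(L^{-1/2})$ to an approachable convex set [6]. Perchet and Mannor [7] give geometric conditions for the faster rate $1/L$ in repeated games. Intermediate regret exponents are known in online resource allocation [8, 9], where they reflect how a continuous request distribution thins out near a threshold. Our continuum comes from the angle between two deterministic alterations. Re-solving on segments of rapidly shrinking length is a known device in that literature [10].

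**Counter systems and facial reduction.** Zuleger [11] and Ajdarów [12] classify the polynomial running times of deterministic and probabilistic vector addition systems by iterated linear programs. The algebraic part of our argument is closest to [12], which decomposes flows into recurrent components and tracks the subspace in which noise can be cancelled. There the counters are constrained at every step, and the degrees are integers. Here only the final sum is constrained, which is what permits gambling. Def. 3.1 also resembles facial reduction in semidefinite programming, whose length governs Sturm's error-bound exponents $2^{-k}$ [13].

**Controlled martingales.** Armstrong and Zeitouni [14] obtain anomalous exponents for the probability that a controlled martingale ends in a fixed ball. Our losses are convex and our controls have drift. We use the classical exit exponent of planar Brownian motion from a wedge [15]. Lemma C.2 is a variant of Burkholder's weak-type inequality [16], Lemma C.3 uses a Doob-type change of measure, and the escape estimate in Appx. C.3 is of Dvoretzky–Erdős type [17].

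## 5 Examples

The following one-state systems, all with target $\{0\}$, realize the spectrum.

**Chains.** The outcome consists of blocks $0,\dots,k$, each a Euclidean space. *Noise* in a block is a fresh uniform point on its unit sphere. A *push* is a signed coordinate vector.

- The alteration of type $k$ puts noise in block $k$.
- An alteration of type $j<k$ puts a chosen push in block $j+1$ and noise in block $j$.

All other blocks receive zero. Here $\mathcal C_j$ consists of the types $j,\dots,k$, and $V_j$ is the sum of the blocks with index above $j$. So the depth is $k$.

**Chains with a wedge.** Fix $1\le i<k$ and $p\in[\frac12,1]$. Let every block other than $i$ be $\mathbb R^3$.

- If $p<1$, let block $i$ be $\mathbb R^2$. Let $K$ be the cone spanned by unit vectors $u_1,u_2$ at angle $2\pi-\pi/p\in[0,\pi)$. Add two *free* alterations, with deterministic outcomes $-u_1$ and $-u_2$ in block $i$.
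- If $p=1$, let block $i$ be $\mathbb R$ and $K=\{0\}$, with no free alterations.

An error in $K$ can be removed without any side effect.

**Proposition 5.1.** *Let $q\ge1$, $\kappa=q2^{-i}$ and $b=2^{-(k-i+1)}$. If $\kappa\le p$, the chain with a wedge satisfies*
$$(1+e_q(L))^q=L^{\max\{0,\ bp-(p-\kappa)/2\}+o(1)}.$$

For $q=2$, $i=2$ and $k=3$, the mean squared error exponent is $\beta=(7+p)/4$, which ranges over $[15/8,2]$. A right-angled wedge has $p=2/3$ and optimal mean squared error $L^{-23/12+o(1)}$.

## 6 Conclusion

Under Ass. 2.1, the two rates found in [1] belong to a spectrum of four isolated values and an interval. The isolated values count how many times an error can be exchanged for its square root. The interval appears once these exchanges are cheap enough to make gambling profitable. If the failure probability must be superpolynomially small, gambling no longer improves the exponent, and the depth alone determines it.

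## A Discussion of the approach

**Why linear systems do not show the new rates.** Summing a stable linear recursion expresses $\Sigma$ as $\sum_t(Gz_t+\xi_t)$ plus a telescoping term, where the law of $\xi_t$ does not depend on the alteration $z_t$. Take the corresponding one-state system with finitely many values of $z$. All alterations have the same noise, so $\mathcal B_1$ either equals $\mathcal C_0$ or contains no alteration. The depth is therefore $-1$, $0$ or $\infty$.

**Limitations.** Intermediate depths require exact structure, such as an alteration having no effect on some outcome. The constants, including those in Thm. 3.5, are not uniform over systems. For $k>h$ we determine the set of possible exponents, but we neither compute the exponent of every given system nor prove that its limit always exists. The classification is not claimed for continuous alteration sets or for systems with irreversible transitions.

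## B Definition

The lower bounds use one class of processes. Fix a horizon $L'=O(L)$ and a finite family $\mathcal L$ of laws on $\mathbb R$. Each law in $\mathcal L$ has nonnegative mean and an exponential moment, and is not the point mass at zero.

**Definition B.1.** An adapted process $(U_t)_{t\le L'}$ with $U_0=0$ is *admissible* if each time is predictably declared active or inactive, $U$ is unchanged at inactive times, and at active times its increment has conditional law in $\mathcal L$.

Such a process is a submartingale. We let $N_t$ count the active times up to $t$, put $U^*=\max_tU_t$, and omit the time index when $t=L'$. We write $\ell=\log L$. The symbol $\lesssim$ hides constants and powers of $\ell$.

## C Proofs

### C.1 Proof of Prop. 3.2

Adding the relations in the definition of $\mathcal C_j$ gives
$$\sum_{a\in\mathcal C_j}n^0_am_a=0\quad\text{with all }n^0_a>0.\tag{3}$$
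Hence $W_j=\operatorname{cone}\{m_a:a\in\mathcal C_j\}$. This holds for every $j\geq 0$.

We recall the standard flow decomposition. Let $n\ge0$ be nonzero weights on alterations such that $\sum n_am_a$ has zero state part. Any state entered by an alteration of positive weight has an alteration of positive weight. Choosing one per state and passing to a recurrent class gives a routine within the support of $n$. Subtracting the largest possible multiple of its stationary distribution shrinks the support. By induction, $n$ is a nonnegative combination of stationary distributions of routines.

(a) The stationary average of $m_a$ over a routine is $(g_\rho,0)$, so the set lies in $V_j$. By the decomposition, every $y\in V_j$ equals $\sum t_\rho g_\rho+s$ with $t_\rho\ge0$ and $s\in\operatorname{cone}(\mathcal E_j)$. Since $\mathcal C_j$ contains an alteration, (3) gives such a representation of $0$ with $\sum t_\rho=1$. Combining the two shows that the set contains all small positive multiples of $y$. A convex set with this property for every $y\in V_j$ contains a ball of $V_j$ about $0$. Only finitely many distinct sets occur, so one $c_0$ suffices.

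(b) Uniformly random alterations make the state an irreducible chain. The time to reach the routine therefore has a geometric tail, and the outcomes collected meanwhile have bounded moments of every order. After arrival, the Poisson equation of the routine writes $\sum(Y_t-g_\rho)$ as a martingale plus a bounded term. Burkholder's inequality gives the first bound.

If $j\ge1$, the routine uses only moves in $\mathcal B_j$. The sum of the extended outcomes after arrival thus lies in $W_{j-1}$, and its state part is bounded. By linear algebra, the distance from a vector of $W_{j-1}$ to $V_{j-1}\times\{0\}$ is at most a constant times the norm of its state part. This gives the second bound. ∎

### C.2 Proof of Thm. 3.3

**Proof of (a).** The case $j=-1$ follows from $D\le|\Sigma|$. For $j\geq0$, if $v\in V_j$ and $|v|\le c_0n$, then (2) has value zero. By Prop. 3.2, the segment's error $e$ satisfies
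$$\|e\|_r\le C_r\sqrt n,\qquad\text{and}\qquad\|\operatorname{dist}(e,V_{j-1})\|_r\le C_r\ \text{ if }j\ge1.\tag{4}$$

We claim that for $v\in V_j$ with $|v|\le c_0n/2$, the error of $\mathrm{Cascade}(j,v,n)$ has $L^r$ norm $O(n^{2^{-j-1}})$ for every $r$. For $j=0$ or $n<8$ this follows from (4).

Otherwise $n-m\ge n/2$, so (4) applies to both segments. By Markov's inequality, the abort probability is $O(n^{-r/6})$ for every $r$. The error after an abort has all norms $O(n)$, so aborts contribute $O(1)$ by Cauchy–Schwarz.

Without an abort, the recursive aim has norm at most $|e|+\sqrt n\le c_0n'/2$. The total error is $(I-\Pi)(e+e')$ plus the recursive error. The first term has bounded moments by (4). By induction, the second has $r$-th moment at most
$$C\,\mathbb E(n')^{r2^{-j}}=O(n^{r2^{-j-1}}).$$
This proves the claim. Finally, $D$ is at most the norm of the error of $\mathrm{Cascade}(j,0,L)$. ∎

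The lower bounds need three lemmas.

**Lemma C.1.** *For each $j$ there is $\theta_j\in W_j^\perp$ such that $\theta_j\cdot m_a>0$ for $a\in\mathcal B_j\setminus\mathcal C_j$, and $\theta_j\cdot\tilde Y_a$ is not almost surely zero for $a\in\mathcal C_j\setminus\mathcal B_{j+1}$.*

*Proof.* No convex combination of the $m_a$ with $a\in\mathcal B_j\setminus\mathcal C_j$ lies in $W_j$. Otherwise, by (3), a nonnegative combination from $\mathcal C_j$ would cancel it, and one of these moves would belong to $\mathcal C_j$. By separation, the first condition defines a nonempty open subset of $W_j^\perp$. The second excludes finitely many proper subspaces of $W_j^\perp$. ∎

**Lemma C.2.** *Let $U$ be admissible, with Doob decomposition $U_t=M_t+A_t$. Put $\hat U=M+\min(A,\sqrt L)$, so that $\hat U\le U$ and $\|\hat U\|_r\le C_r\sqrt L$.*

*(a) For every stopping time $\sigma\le L'$ and $n\ge1$, $\ \mathbb P(N_\sigma\ge n)\le C\,\mathbb EU_\sigma^+/\sqrt n$.*

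*(b) For $1\le n\le L$, $\ \mathbb P(N\ge n)\le C\,\mathbb E\hat U^+/\sqrt n$.*

*Proof.* (a) Put $w=\sqrt n$ and $\psi(x)=x+\sqrt{w^2+x^2}-w$. This function is increasing and convex, with $\psi(0)=0$ and $\psi(x)\le2x^+$. Since $\psi''\ge c/w$ on $[-2w,2w]$,
$$\psi(x+\xi)\ge\psi(x)+\psi'(x)\xi+\frac cw\min(\xi^2,1)\,\mathbf 1\{|x|\le w\}.$$
So the expected number of active steps up to $\sigma$ that start in $[-w,w]$ is at most $Cw\,\mathbb EU_\sigma^+$. Doob's inequalities for the maximum and the minimum give
$$\mathbb P\Big(\max_{t\le\sigma}|U_t|>w\Big)\le2\,\mathbb EU_\sigma^+/w.$$
Hence $\mathbb P(N_\sigma\ge n)\le C(w/n+1/w)\,\mathbb EU_\sigma^+$.

(b) Let $\sigma$ be the last time with $A_\sigma\le\sqrt L$. It is a stopping time, because $A$ is predictable and nondecreasing. The submartingale $M_t+\min(A_t,\sqrt L)$ agrees with $U_t$ up to $\sigma$, so $\mathbb EU_\sigma^+\le\mathbb E\hat U^+$. Also $\sqrt L\,\mathbb P(\sigma<L')\le\mathbb E\hat U$. Combine these with (a). ∎

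Lemma C.2 bounds only a weak moment of $N$, because $U$ can make long negative excursions. The next lemma removes these excursions by a bounded change of measure that leaves all other steps untouched.

**Lemma C.3.** *If $U$ is admissible under $P$, there is a probability measure $Q\le2P$ such that*
$$N\le C\ell^2(U^*+\ell)^2\qquad Q\text{-almost surely},$$
*and the conditional law of every inactive step is the same under $Q$ as under $P$.*

*Proof.* Let $u_n$ be the value after $n$ active steps, with $u_0=0$. Put $\delta=c/\ell$ for a small constant $c$. Call $n\le L'$ a *checkpoint* if it is a power of two and $\delta\sqrt n\ge\ell$. A sequence is *bad* at a checkpoint $n$ if $\max_{m\le n}u_m\le\delta\sqrt n$.

Consider any process that makes $L'$ active steps, with laws chosen adaptively from $\mathcal L$. Stop it at step $n$ or when it first exceeds $\delta\sqrt n$. Its largest absolute increment has expectation $O(\ell)$. At a checkpoint the stopped positive part therefore has expectation $O(\delta\sqrt n)$. By Lemma C.2(a), the sequence is bad at $n$ with probability $O(\delta)$. There are $O(\ell)$ checkpoints, so for small $c$ it is never bad with probability at least $1/2$.

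Let $z(u_0,\dots,u_n)$ be the minimum probability of never being bad, over all adaptive continuations to length $L'$. It is defined by backward induction and satisfies
$$z(u_0,\dots,u_n)\le\mathbb E\,z(u_0,\dots,u_n,u_n+\xi)$$
for each law of $\xi$ in $\mathcal L$. Evaluate $z$ on the active history of $U$ up to time $t$, and call the result $Z_t$. Then $Z$ is a $[0,1]$-valued submartingale with $Z_0\ge1/2$. It is unchanged at inactive times and vanishes after a bad checkpoint. Define
$$\frac{dQ}{dP}=\prod_{t=1}^{L'}\frac{Z_t}{\mathbb E_P[Z_t\mid\mathcal F_{t-1}]},\qquad\text{with }0/0=1.$$
Each factor has conditional mean one, and equals one at inactive times. If $Z$ ever vanishes, the factor at its first zero is zero. Otherwise the product is at most $\prod_tZ_t/Z_{t-1}\le2$.

Thus $Q\le2P$, and no bad checkpoint occurs under $Q$. If $N\ge1$, let $n$ be the largest power of two not exceeding $N$. Then $\delta\sqrt n<\max(\ell,U^*)$, which gives the bound. ∎

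**Proof of (b) and (c).** Fix a policy, include its random seed in $\mathcal F_0$, and put $R=1+\|D\|_q$.

*Step 1: Levels.* After round $L$, append slack moves whose sum $s$ satisfies $|\Sigma+s|\le D+C$. By Carathéodory's theorem and rounding, $C(1+|\Sigma|)$ moves suffice. Take $L'$ to be a large constant multiple of $L$. Omit the slack moves if they do not fit by time $L'$, an event of probability $O(e^{-cL})$. Fill unused times with idle steps. The total $\tilde\Sigma$ of all extended outcomes then satisfies $\|\tilde\Sigma\|_q\le CR$.

For $0\le j\le k+1$, a step has *level* $j$ if its move lies in $\mathcal B_j\setminus\mathcal B_{j+1}$. Every alteration has a level, since $\mathcal B_{k+2}\subseteq\mathcal C_{k+1}$ contains none. From now on, $N_j$ denotes the total number of steps of level $j$, and $N_{<j}=\sum_{i<j}N_i$.

Let $U^j$ sum $\theta_j\cdot\tilde Y$ over the steps of level $j$. It is admissible by Lemma C.1. Let $H_j$ sum $|\tilde Y|$ over the steps of level below $j$. Moves in $\mathcal B_{j+1}$ have $\theta_j\cdot\tilde Y=0$, so
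$$U^j\le C(|\tilde\Sigma|+H_j),\qquad \mathbb E[H_j;\,N_{<j}<n]\le Cn.\tag{5}$$
The second bound follows by summing over the first $\lfloor n\rfloor$ steps of level below $j$.

At least $L-N_{<k+1}$ alterations have level $k+1$, and each has strictly positive drift for $U^{k+1}$. So the compensator of $U^{k+1}$ is at least $c(L-N_{<k+1})$. Its martingale part has $L^2$ norm $O(\sqrt L)$. By (5) and Markov's inequality, for $0<\eta\le1/2$,
$$\mathbb P(N_{<k+1}<\eta L)\le C(R+\eta L+\sqrt L)/L.\tag{6}$$
If $k=-1$, the left side is one, and a small $\eta$ gives $R\ge cL$. Assume from now on that $k\ge0$.

*Step 2: Many corrections are needed.* We claim that there is $c_1\in(0,1]$ with the following property. If $R\le c_1\sqrt L$, and $Q\le2^k\mathbb P$ is a probability measure under which $U^k$ is admissible, then
$$Q(N_{<k}\ge c_1\sqrt L)\ge c_1.\tag{7}$$

By (6), we can fix $\eta$ with $Q(N_{<k+1}\ge\eta L)\ge3/4$. If $Q(N_{<k}\ge\eta L/2)\ge1/4$, the claim holds. Otherwise $Q(N_k\ge\eta L/2)\ge1/2$. Lemma C.2(b) then gives $\mathbb E_Q(\hat U^k)^+\ge c\sqrt L$. The second moment is $O(L)$, so Paley–Zygmund gives $Q(U^k\ge c_2\sqrt L)\ge c_2$, with $c_2$ independent of $c_1$. By (5),
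$$Q\big(U^k\ge c_2\sqrt L,\ N_{<k}<c_1\sqrt L\big)\le Cc_1/c_2.$$
A small $c_1$ proves (7).

For $k=0$, (7) is impossible, so $R>c_1\sqrt L$. It remains to treat $1\le k\le h+1$, and we may assume $R\le c_1\sqrt L$.

*Step 3: Moments of the counts.* Put $Q_0=\mathbb P$. For $j=0,\dots,k-2$, obtain $Q_{j+1}$ by applying Lemma C.3 to $U^j$ under $Q_j$. Different levels are active at different times, so every $U^i$ with $i\ge j$ is admissible under $Q_j$. With $q_j=q2^{-j}$, we show that
$$\mathbb E_{Q_j}((U^j)^+)^{q_j}\lesssim R^q\quad(j\le k-1),\qquad \mathbb E_{Q_{j+1}}N_j^{q_{j+1}}\lesssim R^q\quad(j\le k-2).\tag{8}$$

Suppose the second bound holds for all $i<j$. W.o.p. every extended outcome has norm at most $\ell^2$, and then $H_j\le\ell^2N_{<j}$. The exceptional event contributes $O(1)$ to each moment. Since $N_i^{q_j}\le N_i^{q_{i+1}}$ and $Q_j\le2^kQ_{i+1}$, (5) gives the first bound for $j$.

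If $j\le k-2$, then $j\le h-1$ and $q_j\ge1$. Doob's inequality gives $Q_j((U^j)^*>x)\lesssim R^qx^{-q_j}$. By Lemma C.3,
$$Q_{j+1}(N_j\ge n)\lesssim R^qn^{-q_{j+1}}.$$
(For $n=O(\ell^4)$ this is trivial, as $R\ge1$.) Summing over $n\le L'$ with weights $n^{q_{j+1}-1}$ costs one logarithm and proves the second bound.

*Step 4: Conclusion.* Apply (7) with $Q=Q_{k-1}$. Some $j\le k-1$ has $Q(N_j\ge c\sqrt L)\ge c$. If $j\le k-2$, then (8) gives $R\gtrsim L^{2^{-j-2}}\ge L^{2^{-k}}$, which is stronger than required.

If $j=k-1$, Lemma C.2(b) gives
$$\mathbb E_Q(\hat U^{k-1})^+\ge cL^{1/4}.\tag{9}$$
When $k\le h$, we have $q_{k-1}\ge1$. Jensen's inequality and (8) give $R^q\gtrsim L^{q_{k-1}/4}$, that is, $R\gtrsim L^{2^{-k-1}}$. When $k=1$, we have $Q=\mathbb P$ and $H_0=0$, so (5) and (9) give $R\ge cL^{1/4}$ with no logarithm. This proves (b).

When $k=h+1$, put $\gamma=q_{k-1}=q2^{-h}<1$. For any $\epsilon>0$, w.o.p. $\hat U^{k-1}\le L^{1/2+\epsilon}$. Since $\hat U^{k-1}\le U^{k-1}$, (8) and (9) give
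$$L^{1/4}\lesssim L^{(1/2+\epsilon)(1-\gamma)}R^q.$$
Hence $R^q\ge L^{\gamma/2-1/4-o(1)}$, which is (c). ∎

### C.3 Proofs of Prop. 5.1 and Thm. 3.4

**Lemma C.4.** *In block $i$ the following hold.*

*(a) There is a nonzero continuous subharmonic function $\chi$, positively homogeneous of degree $p$, with $0\le\chi\le\operatorname{dist}(\cdot,K)^p$.*

*(b) Start the noise walk at $x$. Stop when it is within distance $1$ of $K$ or has norm at least $w$. The probability that it stops farther than $1$ from $K$ is at most $C(|x|/w)^p$.*

*Proof.* For $p=1$, take $\chi(x)=|x|$ and use gambler's ruin. Let $p<1$.

(a) The complement of $K$ has an angular coordinate $\vartheta\in(0,\pi/p)$. Put $\chi(x)=|x|^p\sin(p\vartheta)$ there, and $\chi=0$ on $K$. This function is continuous, nonnegative, and harmonic where it is positive, so it is subharmonic.

Let $\vartheta'=\min(\vartheta,\pi/p-\vartheta)$. Then $\sin(p\vartheta)=\sin(p\vartheta')$ and $\operatorname{dist}(x,K)=|x|\sin\min(\vartheta',\pi/2)$. The bound is immediate if $\vartheta'\ge\pi/2$. Otherwise it follows from $\sin(p\vartheta')\le\sin\vartheta'\le(\sin\vartheta')^p$.

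(b) We may assume $|x|<w$. Realize the walk as planar Brownian motion observed after successive unit displacements. On the event in question, the Brownian path reaches radius $w$ without meeting $K$. A branch of $z\mapsto z^p$ maps the complement of $K$ conformally onto a half-plane. There, Brownian motion started at radius $|x|^p$ reaches radius $w^p$ before the boundary with probability at most $C|x|^p/w^p$. ∎

**Upper bound in Prop. 5.1.** Fix a small $\epsilon>0$. A vector $x$ in block $j+1$ can be cancelled up to $O(1)$ by $O(1+|x|)$ alterations of type $j$. Conditionally on $x$, this creates noise in block $j$ with every norm $O(\sqrt{1+|x|})$.

Proceed in epochs, each of which handles only its own noise. While $T\ge L^\epsilon$ rounds remain, do the following.

1. Use type $k$ for $\lceil T/4\rceil$ rounds.
2. Cancel the noise in blocks $k,k-1,\dots,i+1$ in turn. This leaves noise $x$ in block $i$, with $\|x\|_r=O(T^b)$ for every $r$.
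3. Continue with type $i$, alternating two opposite pushes. Stop as in Lemma C.4(b), with $w=T^{1/2-\epsilon}$. Call the resulting noise $x'$.
4. If $\operatorname{dist}(x',K)\le1$, cancel $x'$ up to $O(1)$ with free alterations. Otherwise the gamble is *lost*, and we cancel the noise in blocks $i,i-1,\dots,1$ in turn.

W.o.p. steps 2 and 4 take $O(T^{2/3})$ rounds. Step 3 takes more than $T/2$ rounds with probability $O(\exp(-cT^{2\epsilon}))$, because in each $Cw^2$ steps the walk has a constant chance of leaving the ball of radius $w$. So w.o.p. all epochs fit in the available time. The exceptional event is negligible, since $D=O(L)$.

A won epoch leaves an error $O(1)$. A lost epoch leaves an error with conditional $q$-th moment $O((1+|x'|)^\kappa)$. We have
$$\mathbb E\big[(1+|x'|)^\kappa\,\mathbf 1\{\text{lost}\}\mid x\big]\le C|x|^pw^{\kappa-p}.$$
For $|x|<w$, this follows from Lemma C.4(b) and $|x'|\le w+1$. For $|x|\ge w$, it follows from $x'=x$ and $\kappa\le p$.

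The error of an epoch thus has $q$-th moment $O(1+T^{bp-(p-\kappa)/2+\epsilon})$. There are $O(\log L)$ epochs, and the final rounds add $O(L^\epsilon)$. Minkowski's inequality gives the upper bound, since $\epsilon$ is arbitrary.

**Lower bound in Prop. 5.1.** Fix a policy and put $R=1+\|D\|_q$. Since $q2^{-k-1}=b\kappa\ge bp-(p-\kappa)/2$, we may assume $R\le L^{2^{-k-1}}$.

Draw independent noise walks $\omega^0,\dots,\omega^k$ in advance. Each alteration of type $j$ uses the next increment of $\omega^j$. Here $N_j$ counts the alterations of type $j$, with $N_{-1}=0$, and $N_{\rm f}$ counts the free ones. Put $M_j=\omega^j_{N_j}$. Then
$$|M_j|\le D+N_{j-1}\quad(j\ne i),\qquad\operatorname{dist}(M_i,K)\le D+N_{i-1}.\tag{10}$$
Also $N_{\rm f}\le C(|M_i|+D+N_{i-1})$, because the angle of $K$ is less than $\pi$.

*The three-dimensional walks escape.* Let $\mathcal G$ be the event that
$$m\le L^\epsilon(1+|\omega^j_m|)^2\qquad\text{for all }j\ne i\text{ and }m\le L.$$
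For $m\le L^\epsilon$ this is automatic. For $n\ge L^\epsilon$, a violation at some $m\in[n,2n]$ requires $|\omega_m^j|\le r:=\sqrt{2n}\,L^{-\epsilon/2}$. The function $\min(1,r/|x|)$ is superharmonic in $\mathbb R^3$. So this has probability at most
$$\mathbb E\min(1,r/|\omega_n^j|)\le L^{-\epsilon/4}+\mathbb P(|\omega_n^j|\le rL^{\epsilon/4})=O(L^{-\epsilon/4}).$$
The last step applies the Berry–Esseen theorem to one coordinate. A union bound over $O(\log L)$ intervals gives $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, (10) gives $N_j\le L^\epsilon(1+D+N_{j-1})^2$ for $j\ne i$. Iterating,
$$N_j\le L^{O(\epsilon)}(1+D)^{2^{j+1}}\quad(j<i),\qquad N_j\le L^{O(\epsilon)}(1+D+N_i)^{2^{j-i}}\quad(j>i).\tag{11}$$
The implied constants in the exponents depend only on $k$ and $q$.

*Type $i$ is used often.* With probability $1-o(1)$, we have $(1+D)^{2^k}\le L^{2/3}$ and $|M_i|\le L^{1/2+\epsilon}$. The counts sum to $L$. For small $\epsilon$, (11) and the bound on $N_{\rm f}$ therefore force $N_i\ge n$ with probability $1-o(1)$, for a deterministic integer $n=L^{2b-O(\epsilon)}$.

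*The wedge cannot always be hit.* Condition on $\mathcal G$ and reveal all walks other than $\omega^i$ at time zero. This does not change the law of $\omega^i$. So $\chi$ of the accumulated noise in block $i$ is a nonnegative submartingale. By the central limit theorem, $\chi(\omega^i_n)\ge n^{p/2}$ with probability bounded below. Optional stopping at the earlier of round $L$ and the $n$-th alteration of type $i$ gives
$$\mathbb E[\chi(M_i)\mid\mathcal G]\ge cn^{p/2}=L^{bp-O(\epsilon)}.$$
On the other hand, $|M_i|\le L^{1/2+\epsilon}$ w.o.p. On this event and $\mathcal G$, (10) and (11) give
$$\chi(M_i)\le|M_i|^{p-\kappa}\operatorname{dist}(M_i,K)^\kappa\le L^{(p-\kappa)/2+O(\epsilon)}(1+D)^q.$$
Comparing the two bounds yields $R^q\ge L^{bp-(p-\kappa)/2-O(\epsilon)}$. Since also $R\ge1$, the proposition follows. ∎

**Proof of Thm. 3.4.** By Thm. 3.3, a depth $k\le h$ gives the exponent $2^{-k-1}$. Depth $h+1$ gives limit points in the first interval of $\Lambda_q$. Every larger depth gives limit points in $[0,2^{-h-3}]$.

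Conversely, a constant nonzero outcome gives the exponent $1$, and the chains of depths $0,\dots,h$ give the other isolated values. Put $\gamma=q2^{-h}\in[\frac12,1)$. Prop. 5.1 gives the following values of $q\alpha$, where $\alpha$ is the limiting exponent.

| $(i,k)$ | Range of $p$ | $q\alpha$ | Values attained |
|---|---|---|---|
| $(h,h+1)$ | $[\gamma,1]$ | $\gamma/2-p/4$ | $[\gamma/2-1/4,\ \gamma/4]$ |
| $(h,h+2)$ | $[\gamma,1]$ | $(\gamma/2-3p/8)^+$ | $[(\gamma/2-3/8)^+,\ \gamma/8]$ |
| $(h+1,h+2)$ | $[1/2,1]$ | $(\gamma-p)^+/4$ | $[0,\ \gamma/4-1/8]$ |

Since $(\gamma/2-3/8)^+\le\gamma/4-1/8$, the last two rows cover $[0,\gamma/8]$. Dividing by $q$ gives both intervals of $\Lambda_q$. ∎

### C.4 Proof of Thm. 3.5

The case $k=-1$ is trivial, so let $k\ge0$.

*Identifying the structure.* In the first $\lambda$ rounds, w.o.p. every alteration is used at least $c\lambda$ times, and the first two moments of each $\tilde Y_a$ are estimated within $\lambda^{-1/3}$.

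Each statement "$a\in\mathcal C_j$" or "$\rho$ is a routine" is a first-order formula over the reals in these moments. Only finitely many statements are needed. By the Tarski–Seidenberg theorem [19], they are decided by the signs of a finite list of polynomials, which does not depend on the laws $P_a$.

Evaluate these polynomials at the estimates, treating absolute values below $\lambda^{-1/4}$ as zero. Each evaluation has error $O(\lambda^{-1/3})$, so w.o.p. all signs are correct. We work on this event.

*The segments.* The algorithm makes boundedly many runs. By Prop. 3.2(b), w.o.p. every run of length $t$ has sum within $\lambda\sqrt t$ of $tg_\rho$. Likewise, every run from $\mathcal R_j$ with $j\ge1$ has sum within $\lambda$ of $V_{j-1}$. The initial rounds contribute $O(\lambda)$ w.o.p.

We show by downward induction that, at the start of stage $j$, the running total $x$ satisfies
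$$|x|=O(n_j/\lambda),\qquad\operatorname{dist}(x,V_j)=O(\lambda).\tag{12}$$
This holds for $j=J$, since $n_J\ge L/2$.

Assume (12). After the trial runs, $x$ is within $O(\lambda\sqrt{n_j})$ of a point of $V_j$ of norm $O(n_j/\lambda)=o(n_j)$. At least $n_j/2$ rounds of the stage remain. By Prop. 3.2(a), the program (2) with the true means has a feasible point whose residual has norm $O(\lambda\sqrt{n_j})$.

The trial runs give $|\hat g_\rho-g_\rho|=O(\lambda^{3/2}/\sqrt{n_j})$. Using $\hat g_\rho$ therefore changes the residual at every feasible point by $O(\lambda^{3/2}\sqrt{n_j})$. After rounding and execution,
$$|x|=O(\lambda^2\sqrt{n_j}).$$
If $j\ge1$, the choice of lengths gives $\sqrt{n_j}=O(n_{j-1}/\lambda^3)$, so the first part of (12) holds for $j-1$. The second part holds because all routines run so far belong to $\mathcal R_j$, and all recorded slacks lie in $V_j\subseteq V_{j-1}$.

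At the end, w.o.p.
$$D\le|x|=O(\lambda^5L^{2^{-J-1}})=O(L^{2^{-k-1}+\epsilon}),$$
because $2^{-J-1}\le2^{-k-1}+\epsilon/2$. The exceptional event contributes $O(1)$ to every moment, since $\|D\|_r=O(L)$ for every $r$. ∎

### C.5 Proof of Cor. 3.6

For the first claim, apply Thm. 3.5 with parameter $\min(\epsilon/2,1)$, and use Markov's inequality with arbitrarily large $q$.

For the second, take $q=2^k$, so that Thm. 3.3(b) applies, and put $u=L^{2^{-k-1}-\epsilon}$. For large $L$, every policy has $\mathbb ED^q\ge u^q+1$. By Cauchy–Schwarz,
$$\mathbb ED^q\le u^q+\|D\|_{2q}^q\,\mathbb P(D>u)^{1/2}\le u^q+CL^q\,\mathbb P(D>u)^{1/2}.$$
Hence $\mathbb P(D>u)\ge cL^{-2q}=cL^{-2^{k+1}}$. ∎
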